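# A short proof of strong convergence to the minimum-norm solution for regularized projection methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Zhou and Wang proved that the iteration $x_{n+1}=P_C[(1-\alpha_n)x_n-\beta_nAx_n]$ converges in norm to the minimum-norm solution of a solvable variational inequality with a monotone hemicontinuous operator $A$, under conditions on the parameters and a boundedness or Lipschitz assumption on $A$. We give a short, self-contained proof in which one inequality for the iterates is averaged twice. It uses no regularized solutions, no existence theorem for monotone operators and no residual estimate. It treats the bounded and Lipschitz cases together, assuming only that $\|Ax_n\|\le L(1+\|x_n\|)$, and it weakens the condition on the variation of the parameters.

**MSC:** 47J20; 47H05; 47J25

**Keywords:** monotone variational inequality; minimum-norm solution; iterative regularization; weighted mean; strong convergence

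## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. An operator $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *hemicontinuous* if $A(x+t(y-x))\rightharpoonup Ax$ as $t\downarrow0$ for all $x,y\in C$. We write $\mathrm{VI}(C,A)$ for the set of points $u\in C$ that satisfy the variational inequality

$$\langle Au,x-u\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

For a merely monotone $A$, the projected gradient method may fail to converge. The remedy of adding a vanishing multiple of the identity to $A$ goes back to Bakushinskii and Polyak [1] and Bruck [2]; see also [3, 4]. In 2015, Zhou, Zhou and Wang [5] studied it in the implicit form

$$y_n=P_C\bigl[(1-\alpha_n)y_n-\beta_nAy_n\bigr]\tag{1.2}$$

and the explicit form

$$x_1\in C,\qquad x_{n+1}=P_C\bigl[(1-\alpha_n)x_n-\beta_nAx_n\bigr],\tag{1.3}$$

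where $\alpha_n,\beta_n\in(0,1]$. Their main result is the following.

**Theorem 1.1** ([5, Theorems 3.2 and 3.3]) *Let $A$ be monotone and hemicontinuous with $\mathrm{VI}(C,A)\ne\emptyset$. Suppose that*

(i) $\alpha_n/\beta_n\to0$ *and* $\beta_n^2/\alpha_n\to0$;

(ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(iii) $(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|)/\alpha_n^2\to0$.

*If $\{Ax_n\}$ and $\{Ay_n\}$ are bounded, or if $A$ is Lipschitz continuous, then $\{x_n\}$ converges in norm to the element of $\mathrm{VI}(C,A)$ of minimum norm.*

The proof in [5] follows the classical plan. It obtains $y_n$ from Browder's existence theorem [6], proves that $\{y_n\}$ converges, estimates $\|y_n-y_{n-1}\|$, and finally shows that $x_{n+1}-y_n\to0$. The last step is carried out separately in the two cases.

A second approach is to show that the residual tends to zero. In continuous time, see Cominetti, Peypouquet and Sorin [7] and Boţ and Nguyen [8]. Recently Chen [9], Surina *et al.* [10] and Cai and Zheng [11] obtained residual rates for discrete iterations of this kind with particular parameters. These discrete arguments assume that $A$ is Lipschitz continuous.

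A third line of work studies averages of the iterates. Bruck [12] proved weak convergence of weighted means for the unregularized method. Kaushik and Yousefian [13] and Samadi and Yousefian [14] bounded gap functions at weighted means of regularized iterations in $\mathbb R^d$.

**Question** Can Theorem 1.1 be proved directly from (1.3), without following $\{y_n\}$ or estimating a residual?

We show that it can. Let $p$ be the minimum-norm solution, and let $u_n$ be a suitable weighted mean of the iterates. A single inequality gives both

$$\limsup_{n\to\infty}\bigl(\|x_n-p\|^2+\|u_n\|^2\bigr)\le\|p\|^2\qquad\text{and}\qquad\liminf_{n\to\infty}\|u_n\|\ge\|p\|,$$

and therefore $x_n\to p$.

The ingredients are known. Testing weak cluster points of means by Minty's lemma is the idea of [12]. Weights of the type used here occur in [14, Section 4], which is the closest earlier technique we know. The basic inequality is standard, and a continuous version of its case $z=p$ appears in [7, 8]. Our contribution is to keep $\|x_n-p\|^2$ next to $\|u_n\|^2$, so that weak information about the means forces norm convergence of the iterates themselves. We have not found this argument in the literature.

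## 2 Preliminaries

We need three elementary lemmas, and we prove all of them. The first is Minty's [15].

**Lemma 2.1** *Let $A:C\to H$ be monotone and hemicontinuous. A point $u\in C$ belongs to $\mathrm{VI}(C,A)$ if and only if $\langle Az,u-z\rangle\le0$ for all $z\in C$.*

*Proof* If $u$ solves (1.1), then $\langle Az,u-z\rangle\le\langle Au,u-z\rangle\le0$. Conversely, given $x\in C$, take $z=u+t(x-u)$ with $0<t\le1$. This gives $\langle A(u+t(x-u)),x-u\rangle\ge0$, and we let $t\downarrow0$. □

In particular, $\mathrm{VI}(C,A)$ is closed and convex. For the rest of this section and in Section 3, **$A$ is monotone and hemicontinuous, $\mathrm{VI}(C,A)\neq\emptyset$, and $p$ is the unique element of $\mathrm{VI}(C,A)$ of minimum norm.**

**Lemma 2.2** *If $\{u_n\}\subset C$ is bounded and $\limsup_n\langle Az,u_n-z\rangle\le0$ for every $z\in C$, then $\liminf_n\|u_n\|\ge\|p\|$.*

*Proof* Choose a subsequence along which $\|u_n\|$ tends to its lower limit and $u_n\rightharpoonup u\in C$. By Lemma 2.1, $u\in\mathrm{VI}(C,A)$. Hence $\|p\|\le\|u\|\le\liminf_n\|u_n\|$. □

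The last lemma combines convexity with a familiar fact about recursive inequalities (cf. [16]). The symbol $o(\alpha_n)$ denotes a real sequence whose quotient by $\alpha_n$ tends to zero.

**Lemma 2.3** *Let $\alpha_n\in(0,1]$ with $\sum_n\alpha_n=\infty$. Given $\{x_n\}\subset H$, define its means by*

$$u_1=x_1,\qquad u_{n+1}=(1-\alpha_n)u_n+\alpha_nx_n.\tag{2.1}$$

*If a convex function $\varphi:H\to\mathbb R$ and real numbers $a_n$ satisfy*

$$a_{n+1}+\alpha_n\varphi(x_n)\le(1-\alpha_n)a_n+o(\alpha_n),$$

*then $\limsup_n\,(a_n+\varphi(u_n))\le0$.*

*Proof* By convexity, $b_n=a_n+\varphi(u_n)$ satisfies $b_{n+1}\le(1-\alpha_n)b_n+o(\alpha_n)$. Given $\delta>0$, there is thus an $N$ such that $b_{n+1}-\delta\le(1-\alpha_n)(b_n-\delta)$ for $n\ge N$. Hence

$$b_{n+1}-\delta\le(b_N-\delta)\prod_{k=N}^n(1-\alpha_k)\to0.\qquad\square$$

## 3 Main results

Let $\alpha_n,\beta_n\in(0,1]$, and put $\gamma_n=\alpha_n/\beta_n$ and $\gamma_0=\gamma_1$. We shall use the identity

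$$2\langle x,x-z\rangle=\|x-z\|^2+\|x\|^2-\|z\|^2.\tag{3.1}$$

We begin with the implicit method [5, Theorem 3.1]. Its proof is the usual one. The result is not used later, but it shows the pattern that the explicit method will follow.

**Theorem 3.1** *If $\gamma_n\to0$ and $\{y_n\}$ satisfies (1.2), then $y_n\to p$ in norm.*

*Proof* By the characterization of $P_C$, (1.2) means that $y_n\in C$ and $\langle Ay_n+\gamma_ny_n,z-y_n\rangle\ge0$ for all $z\in C$. Monotonicity then gives

$$\langle Az,y_n-z\rangle\le\gamma_n\langle y_n,z-y_n\rangle.$$

For $z=p$ the left side is nonnegative, so $\|y_n-p\|^2+\|y_n\|^2\le\|p\|^2$ by (3.1). Thus $\{y_n\}$ is bounded, and the right side tends to zero for every $z$. Lemma 2.2 gives $\liminf_n\|y_n\|\ge\|p\|$, whence $y_n\to p$. □

We now turn to the explicit method.

**Theorem 3.2** *Let $\{x_n\}$ be generated by (1.3). Suppose that*

(C1) $\gamma_n\to0$ *and* $\beta_n^2/\alpha_n\to0$;

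(C2) $\sum_n\alpha_n=\infty$;

(C3) $\gamma_n\le\gamma_{n-1}+o(\alpha_n)$.

*If there is a constant $L$ with $\|Ax_n\|\le L(1+\|x_n\|)$ for all $n$, then $x_n\to p$ in norm.*

*Proof* By (C1), both $\alpha_n$ and $\beta_n$ tend to zero, and so does $\varepsilon_n=2(\alpha_n+L\beta_n)^2/\alpha_n$. The growth assumption gives

$$\|\alpha_nx_n+\beta_nAx_n\|^2\le\alpha_n\varepsilon_n(1+\|x_n\|^2).$$

For $z\in C$ we have $\|x_{n+1}-z\|^2\le\|(x_n-z)-(\alpha_nx_n+\beta_nAx_n)\|^2$. Expanding the square and using (3.1) and $\langle Ax_n,x_n-z\rangle\ge\langle Az,x_n-z\rangle$, we obtain

$$
\begin{aligned}
&\|x_{n+1}-z\|^2+\alpha_n\bigl(\|x_n\|^2-\|z\|^2\bigr)+2\beta_n\langle Az,x_n-z\rangle\\
&\qquad\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n\varepsilon_n\bigl(1+\|x_n\|^2\bigr).
\end{aligned}\tag{3.2}
$$

First take $z=p$. The inner product in (3.2) is then nonnegative and can be dropped. As soon as $\varepsilon_n\le1$, we get

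$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n(1+\|p\|^2).$$

Hence $\{x_n\}$ is bounded, its means (2.1) form a bounded sequence in $C$, and the last term of (3.2) is $o(\alpha_n)$. Lemma 2.3 with $a_n=\|x_n-p\|^2$ and $\varphi(x)=\|x\|^2-\|p\|^2$ yields

$$\limsup_{n\to\infty}\bigl(\|x_n-p\|^2+\|u_n\|^2\bigr)\le\|p\|^2.\tag{3.3}$$

Next fix any $z\in C$ and multiply (3.2) by $\gamma_n$. We have $\gamma_n\beta_n=\alpha_n$, and $\gamma_n\alpha_n(\|x_n\|^2-\|z\|^2)=o(\alpha_n)$. Using (C3) and the boundedness of $\{x_n\}$ on the right side, we find

$$\gamma_n\|x_{n+1}-z\|^2+2\alpha_n\langle Az,x_n-z\rangle\le(1-\alpha_n)\gamma_{n-1}\|x_n-z\|^2+o(\alpha_n).$$

Lemma 2.3 with $a_n=\gamma_{n-1}\|x_n-z\|^2\ge0$ and $\varphi(x)=2\langle Az,x-z\rangle$ yields $\limsup_n\langle Az,u_n-z\rangle\le0$.

By Lemma 2.2, $\liminf_n\|u_n\|\ge\|p\|$. Together with (3.3), this gives $\|x_n-p\|\to0$. □

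The next statement contains Theorem 1.1 and omits its assumption on $\{Ay_n\}$.

**Theorem 3.3** *Suppose that conditions* (i)–(iii) *of Theorem 1.1 hold. If $\{Ax_n\}$ is bounded or $A$ is Lipschitz continuous, then the sequence (1.3) converges in norm to $p$.*

*Proof* Either assumption gives $\|Ax_n\|\le L(1+\|x_n\|)$ for some $L$. Conditions (i) and (ii) contain (C1) and (C2). Finally,

$$\beta_n(\gamma_n-\gamma_{n-1})=(\alpha_n-\alpha_{n-1})-\gamma_{n-1}(\beta_n-\beta_{n-1}),$$

so once $\gamma_{n-1}\le1$ we have

$$\frac{|\gamma_n-\gamma_{n-1}|}{\alpha_n}\le\gamma_n\,\frac{|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|}{\alpha_n^2}\to0.$$

Thus (C3) holds, and Theorem 3.2 applies. □

**Remark 3.1** Condition (C3) holds whenever $\{\gamma_n\}$ is nonincreasing. For $\alpha_n=n^{-a}$ and $\beta_n=n^{-b}$, Theorem 3.2 therefore allows all exponents with $0<b<a<2b$ and $a\le1$, whereas (iii) also requires $a<(1+b)/2$. For example, $\alpha_n=1/n$ and $\beta_n=n^{-2/3}$ satisfy (C1)–(C3) but not (iii). Unlike the Lipschitz analyses [9–11], our argument gives no rate of convergence.

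**Remark 3.2** None of the proofs above needs (1.2) to be solvable. For completeness, we recall a classical argument showing that it is.

Fix $n$ and put $f_z(y)=\langle Az+\gamma_ny,y-z\rangle$ for $z\in C$. The sets $K_z=\{y\in C:f_z(y)\le0\}$ are closed, convex and bounded, hence weakly compact. Suppose that $K_{z_1}\cap\dots\cap K_{z_m}=\emptyset$, and let $D$ be the convex hull of the $z_i$. The closed convex set $\{(f_{z_i}(y))_{i}:y\in D\}+\mathbb R^m_+$ then misses the origin. Separation gives $\lambda_i\ge0$ with sum $1$ such that $\sum_i\lambda_if_{z_i}>0$ on $D$. But at $y=\sum_j\lambda_jz_j$,

$$\sum_i\lambda_if_{z_i}(y)=-\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle Az_i-Az_j,z_i-z_j\rangle\le0,$$

a contradiction. So some $y$ lies in every $K_z$. Lemma 2.1, applied to the operator $z\mapsto Az+\gamma_ny$, shows that $y$ solves (1.2). The solution is unique because $A+\gamma_nI$ is strongly monotone.

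## 4 Applications

The applications in [5, Section 4] now hold under (C1)–(C3), which we assume in this section.

**Problem 4.1** Let $B$ be a bounded linear operator from $H$ to a Hilbert space $H_2$, and let $Q\subset H_2$ be nonempty, closed and convex. Find the point of least norm among the minimizers over $C$ of

$$g(x)=\tfrac12\|(I-P_Q)Bx\|^2.$$

For $Q=\{b\}$ this is the constrained least squares problem. If some $x\in C$ satisfies $Bx\in Q$, then the minimizers are exactly the solutions of this split feasibility problem.

**Theorem 4.1** *If $g$ attains its minimum over $C$, then (1.3) with $A=B^*(I-P_Q)B$ converges in norm to the solution of Problem 4.1.*

*Proof* The function $g$ is convex, and its gradient is the Lipschitz operator $A$. Hence $A$ is monotone and $\mathrm{VI}(C,A)$ is the set of minimizers. Apply Theorem 3.2. □

Recall that $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone. The growth assumption in the next theorem holds if $C$ is bounded or $T$ is Lipschitz continuous, so the theorem covers both Theorems 4.3 and 4.4 of [5].

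**Theorem 4.2** *Let $T:C\to C$ be hemicontinuous and pseudocontractive, with $\mathrm{Fix}(T)\ne\emptyset$ and $\|Tx\|\le L(1+\|x\|)$ on $C$. Then the sequence*

$$x_1\in C,\qquad x_{n+1}=P_C\bigl[(1-\alpha_n-\beta_n)x_n+\beta_nTx_n\bigr]$$

*converges in norm to the fixed point of $T$ of minimum norm.*

*Proof* Put $A=I-T$. Every fixed point solves (1.1). Conversely, taking $x=Tu$ in (1.1) gives $-\|u-Tu\|^2\ge0$. Thus $\mathrm{VI}(C,A)=\mathrm{Fix}(T)$, and Theorem 3.2 applies with the constant $L+1$. □
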